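# Order-Optimal Error-Correcting Codes for Probability Estimates: From Faulty Team Comparisons to Nearly Sparse Class Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Bradley-Terry model combines binary probability estimates into a distribution over $k$ classes. We ask which binary problems should be used when most of the probability lies on $s$ unknown classes, $2\le s\le k$. We give a code of length $O(s\log(ek/s))$ and a decoder based on linear programming. A fraction $c/\log s$ of the binary estimates may be arbitrary. The $\ell_1$ error is at most a constant times the mass outside the top $s$ classes, plus $O(\log s)$ times the average error of the other estimates. No code can improve the order of the length or of the factor $\log s$, and no code with that factor tolerates a larger order of faults. With $O(s\log k)$ problems drawn independently of the data distribution, a convex Bradley-Terry likelihood gives, with high probability, a log-loss regret of at most a constant times the total binary regret, plus tail and smoothing terms.

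## 1 Introduction

The generalized Bradley-Terry model [12] describes comparisons between disjoint nonempty teams $I_i^+,I_i^-\subset\{1,\dots,k\}$, $i=1,\dots,m$. Write $I_i=I_i^+\cup I_i^-$ and $p(I)=\sum_{j\in I}p_j$, where $p$ lies in the probability simplex $\Delta$. The first team wins with probability
$$a_i(p)=p(I_i^+)/p(I_i).$$

In multi-class classification, the teams form an error-correcting code of length $m$ [7, 2]. The vector $p$ holds the class probabilities of an instance, and a binary classifier supplies an estimate $r_i\in[0,1]$ of $a_i(p)$. Extending pairwise coupling [10], [12] estimates $p$ by
$$\min_{q\in\Delta}\ -\sum_{i=1}^m n_i\Big(r_i\log a_i(q)+(1-r_i)\log(1-a_i(q))\Big),\tag{1}$$
where the $n_i$ are weights.

The experiments in [12] show that the code matters. "One-against-one" loses accuracy when a few classes dominate, while short random codes lose accuracy when many classes compete. It is left open how long a code must be and how much error it can absorb.

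To make this precise, let $\sigma_s(p)$ be the mass outside the $s$ largest entries of $p$. Throughout, $2\le s\le k$. Give the problems fixed weights $w_i\ge0$ with $\sum_iw_i\le1$. We call a code with a decoder $r\mapsto\hat p$ **$(s,C,K,\eta)$-correcting** if
$$\|\hat p-p\|_1\le C\sigma_s(p)+K\sum_{i\notin F}w_i\,|r_i-a_i(p)|\tag{2}$$
for every $p\in\Delta$, every $r\in[0,1]^m$, and every set $F$ of faulty problems with $w(F)=\sum_{i\in F}w_i\le\eta$. The decoder knows neither $F$ nor the leading classes. In all error sums, terms with $p(I_i)=0$ are omitted.

In this paper, we construct a code with an absolute constant $C$ and
$$m=O\big(s\log(ek/s)\big),\qquad K=O(\log s),\qquad \eta=\Omega(1/\log s).\tag{3}$$
Its weights can be taken uniform. Conversely, for constant $C$ and $k\ge8$, every code satisfies
$$m=\Omega\big(s\log(ek/s)\big),\qquad K\ge\tfrac1{40}\,s^{\eta/16}\log_2s .$$
Thus the length and $K$ in (3) have optimal order, and so does $\eta$ among codes with $K=O(\log s)$. The case $s=k$ requires no sparsity and uses $O(k)$ classifiers. We also show that, on codes from the same construction, suitable weights make (1) convex and give Hellinger and log-loss guarantees.

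Several earlier approaches are related. Hadamard codes [14] and probability trees [17, 5] have regret bounds but use at least $k-1$ classifiers. [11] reduced the number of regressors to $O(s\log k)$ by compressed sensing, with guarantees in squared Euclidean error; see also [18]. Linear measurements can tolerate gross corruptions as well [15]. However, Section 6.2 shows that bounded linear measurements force $K=\Omega(\sqrt s)$ at any length. Conditioning on $I_i$ is what permits the exponentially smaller factor in (3).

The closest construction is [16], which hashes the classes several times and predicts the buckets. Putting a tree on each hash table and applying expander recovery [4] gives an $\ell_1$ bound in which errors are weighted by the unknown $p(I_i)$. That bound does not give (3), because one deep node may carry most of the probability. Our new ingredients are trees that share their lower levels, the fact that their expansion survives every small pruning, and a decoder that prunes according to its own residual. The pruning is a stopping rule of Calderón–Zygmund type.

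## 2 A Code of Trees with Shared Leaves

Fix the constants
$$\varepsilon=\frac1{240},\quad M=\frac{400}{\varepsilon^2},\quad \kappa_0=\frac{\varepsilon}{2M},\quad \Lambda=\frac8{\kappa_0},\quad \kappa=\frac1{80\Lambda}.$$
Let $L=\lceil\log_2(2Ms)\rceil$, so $L=\Theta(\log s)$. For $g\ge0$, put $N_g=8^{\lceil\log_2(g+1)\rceil}$. Then $(g+1)^3\le N_g\le8(g+1)^3$.

A *bundle* is generated as follows.

1. Place the classes independently and uniformly in $2^L$ labeled cells, some of which may stay empty. This is the partition of height $0$.
2. For $g=1,\dots,L$, each partition of height $g-1$ produces $N_g/N_{g-1}$ partitions of height $g$. Each of these merges the cells in pairs along an independent uniform perfect matching.

Every merge of two nonempty cells is a binary problem, with the two cells as teams. The code consists of $D$ independent bundles, so
$$m\le D\sum_{g=1}^LN_g2^{L-g}\le408\,D\,2^L=O(Ds).$$

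A partition of height $L$, together with the chain of partitions that produced it, is a complete binary tree of depth $L$. There are $DN_L$ trees, and "avg" denotes the average over them. A *node* $v$ belongs to a particular tree, has depth $d(v)$, and is identified with its set of classes.

A problem $i$ at depth $d$ occurs in a fraction $f_i=1/(DN_{L-d})$ of the trees. Define
$$w_i=\frac{f_i\,2^{-d}}L,\qquad w_i(p)=\frac{f_i\min\{2^{-d},\,p(I_i)\}}L\le w_i.\tag{4}$$
Each depth has total weight at most $1/L$, so $\sum_iw_i\le1$. Our bounds hold with the smaller weights $w_i(p)$. A classifier therefore counts for little on instances that are unlikely to belong to either of its teams.

The number of *collisions* of a set $T$ in a partition is $|T|$ minus the number of cells meeting $T$.

**Lemma 1** *Let $D\ge(32/\varepsilon)\ln(ek/s)$. With probability at least $0.99$, the following holds for all $\ell\le L$ and all $T$ with $|T|\le2^\ell/M$: the average number of collisions of $T$ at depth $\ell$ is at most $\varepsilon|T|$.*

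*Proof.* Fix $T$ of size $n\ge1$ and a height $g$ with $x=n/2^{L-g}\le1/M$. Let $X_g$ be the total number of new collisions created in the $DN_g$ partitions of height $g$.

Condition on all lower heights. If $g=0$, reveal the cells of the members of $T$ one at a time. If $g\ge1$, reveal the partners of the cells meeting $T$ one at a time; at least $2^{L-g}$ possible partners always remain. Each partition takes at most $n$ steps, and each step creates a collision with conditional probability at most $x$.

Put $\theta_g=e\sqrt x+\varepsilon/(4(g+1)^2)$. The binomial Chernoff bound and $N_g\ge(g+1)^3$ give
$$P(X_g\ge\theta_gnDN_g)\le(ex/\theta_g)^{\theta_gnDN_g}\le x^{\varepsilon Dn(g+1)/8}.$$
There are at most $(ek/n)^n$ sets $T$, and
$$\ln(ek/n)\le\ln(ek/s)+g+\ln(1/x)\le2(g+1)\ln(ek/s)\ln(1/x).$$
Hence the probability that some $T$ of size $n$ has $X_g\ge\theta_gnDN_g$ is at most $M^{-2n(g+1)}$. The sum over $n$ and $g$ is below $0.01$.

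Outside these events, the average number of collisions at depth $\ell$ is
$$\sum_{g\le L-\ell}\frac{X_g}{DN_g}\le n\left(\frac{e}{(1-2^{-1/2})\sqrt M}+\frac{\pi^2\varepsilon}{24}\right)\le\varepsilon n.\qquad\square$$

A *cut* $\mathcal P$ selects, in each tree, a set of nodes that meets every root-to-leaf path exactly once. For a function $x$ on nodes, define
$$\|x\|_{\mathcal P}=\operatorname{avg}\sum_{v\in\mathcal P}|x(v)|,\qquad \operatorname{area}(\mathcal P)=\operatorname{avg}\sum_{v\in\mathcal P,\ d(v)<L}2^{-d(v)}.$$
For a vector $x\in\mathbb R^k$ we use $x(v)=\sum_{j\in v}x_j$, so $\|x\|_{\mathcal P}\le\|x\|_1$. The area is the fraction of leaves removed by the cut. The next lemma holds for all cuts of small area, so the cut may depend on the classifiers' errors.

**Lemma 2** *Suppose the conclusion of Lemma 1 holds. For every cut with $\operatorname{area}(\mathcal P)\le\kappa_0$ and all $p,q\in\Delta$,*
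$$\|q-p\|_{\mathcal P}\ge\tfrac{19}{20}\|q-p\|_1-2\sigma_s(p).$$

*Proof.* We first show that every $T$ with $1\le|T|\le2s$ has on average at most $2\varepsilon|T|$ collisions in $\mathcal P$. Take the smallest $\ell$ with $2^\ell\ge M|T|$; then $\ell\le L$. On average, at most $2^\ell\kappa_0\le\varepsilon|T|$ nodes of depth $\ell$ lie strictly below the cut. Every other depth-$\ell$ node meeting $T$ contains its own cut node meeting $T$. Lemma 1 now gives the claim.

The rest follows the expander argument of [4]. Let $u$ keep the $s$ largest entries of $p$ and be zero elsewhere. Write $q-u=y-z$ with $y,z\ge0$ on disjoint supports. The support $S$ of $z$ has at most $s$ elements. Sort the support of $y$ by decreasing value and divide it into blocks $T_1,T_2,\dots$ of size $s$, the last possibly smaller. Let $y'$ be $y$ restricted to $T_1$, and put $x=z+y'$. Every nonempty node satisfies
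$$\min\{z(v),y'(v)\}\le x(v)-\max_{j\in v}x_j.$$
Summed over the cut, the right side equals the integral over $\lambda>0$ of the number of collisions of $\{j:x_j>\lambda\}$. Its average is thus at most $2\varepsilon\|x\|_1$.

For $b\ge2$, the number of members of $T_b$ that share a cut node with $S$ is at most the number of collisions of $S\cup T_b$. This averages at most $4\varepsilon s$. Each such member has $y_j\le y(T_{b-1})/s$. Therefore
$$\operatorname{avg}\sum_{v\in\mathcal P}\min\{z(v),y(v)\}\le2\varepsilon\|x\|_1+4\varepsilon\|y\|_1\le6\varepsilon\|q-u\|_1.$$
It follows that $\|q-u\|_{\mathcal P}\ge(1-12\varepsilon)\|q-u\|_1$. Since $\|p-u\|_1=\sigma_s(p)$, the lemma follows. $\square$

## 3 A Decoding Algorithm and Its Convergence

Given $r$, define masses $\mu(v)$ in each tree. The root has mass $1$. A node carrying problem $i$ passes the fraction $r_i$ of its mass to $I_i^+$ and the rest to $I_i^-$. A node with one empty child passes everything to the other child, and such a split introduces no error. Empty nodes have mass $0$.

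A faulty classifier can spoil all masses below it. We limit its effect by refusing any split that disagrees too much with the current estimate.

**Algorithm 1**

1. Compute $\mu$ and choose any $q^0\in\Delta$.
2. For $t=0,1,\dots$, with $E_t=2^{1-t}$:

   a. Descend from every root. Split a non-leaf node if and only if both of its children $v$ satisfy $|\mu(v)-q^t(v)|\le\Lambda E_t2^{-d(v)}$. Let $\mathcal P$ be the resulting cut.

   b. Let $q^{t+1}$ minimize $\|\mu-q\|_{\mathcal P}$ over $q\in\Delta$ with $\|q-q^t\|_1\le E_t$.

Each iteration solves one linear program whose size is polynomial in $k$ and $D$. The constraint in step b ensures that $\hat p=\lim_tq^t$ exists and that $\|q^t-\hat p\|_1\le2^{2-t}$.

**Theorem 1** *Let $D\ge(32/\varepsilon)\ln(ek/s)$. With probability at least $0.99$ over the code, the following holds for all $p\in\Delta$, all $r$, and all $F$ with $w(F)\le\kappa/L$:*
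$$\|\hat p-p\|_1\le72\,\sigma_s(p)+\frac{144}{\kappa}\,L\sum_{i\notin F}w_i(p)\,|r_i-a_i(p)|.$$
*In particular, an $s$-sparse $p$ is recovered exactly if the estimates outside $F$ are exact. The smallest admissible $D$ gives (3).*

*Proof.* Assume the conclusion of Lemma 1 and write $\sigma=\sigma_s(p)$.

*A reference cut.* Call a non-leaf node *bad* if its problem lies in $F$ or if $p(v)>2^{-d(v)}/\kappa$. Let $\mathcal Q$ take the first bad node on each path, or the leaf if there is none. Faulty nodes contribute at most $Lw(F)\le\kappa$ to its area. The other bad nodes of $\mathcal Q$ are disjoint in each tree and satisfy $2^{-d(v)}<\kappa p(v)$. Hence $\operatorname{area}(\mathcal Q)\le2\kappa$.

Splitting a node $v$ with problem $i$ increases the total discrepancy $\sum|\mu(\cdot)-p(\cdot)|$ by at most $2p(v)|r_i-a_i(p)|$. No node strictly above $\mathcal Q$ is bad, so
$$\xi:=\|\mu-p\|_{\mathcal Q}\le\frac{2L}{\kappa}\sum_{i\notin F}w_i(p)|r_i-a_i(p)|.\tag{5}$$

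We claim that
$$\|q^t-p\|_1\le E_t\ \text{ and }\ E_t\ge24(\xi+\sigma)\quad\Longrightarrow\quad\|q^{t+1}-p\|_1\le E_t/2.\tag{6}$$
Put $E=E_t$, $\delta=p-q^t$ and $\nu=\mu-q^t$. Since $\nu$ vanishes at the roots, every node reached in step a satisfies
$$|\nu(v)|\le\Lambda E2^{-d(v)}.\tag{7}$$

*The cut $\mathcal P$ has small area.* Its non-leaf nodes at or below $\mathcal Q$ contribute at most $2\kappa$. A node $v\in\mathcal P$ strictly above $\mathcal Q$ has a child on which $|\nu|>\Lambda E2^{-d(v)-1}$. In each tree these children are disjoint, and each is a union of nodes of $\mathcal Q$. Since $\|\nu\|_{\mathcal Q}\le\xi+E\le2E$,
$$\operatorname{area}(\mathcal P)\le2\kappa+4/\Lambda\le\kappa_0.$$

*The true vector fits well on $\mathcal P$.* Consider a node $z\in\mathcal Q$ that was split in step a. Applying (7) to the nodes of $\mathcal P$ below $z$ gives
$$\sum_{v\in\mathcal P,\ v\text{ below }z}|\mu(v)-p(v)|\le\Lambda E2^{-d(z)}+\sum_{j\in z}|\delta_j|.$$
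Applying (7) to $z$ gives $|\delta(z)|\le\Lambda E2^{-d(z)}+|\mu(z)-p(z)|$. The preceding sum is therefore at most
$$2\Lambda E2^{-d(z)}+|\mu(z)-p(z)|+\Big(\sum_{j\in z}|\delta_j|-|\delta(z)|\Big).$$
The remaining nodes of $\mathcal P$ are unions of the remaining nodes of $\mathcal Q$. Summing and averaging,
$$\|\mu-p\|_{\mathcal P}\le\xi+2\Lambda E\operatorname{area}(\mathcal Q)+\big(\|\delta\|_1-\|\delta\|_{\mathcal Q}\big).$$
The middle term is at most $4\Lambda\kappa E=E/20$. By Lemma 2 applied to $\mathcal Q$, the last term is at most $E/20+2\sigma$. Thus
$$\|\mu-p\|_{\mathcal P}\le\xi+2\sigma+E/10.$$

*Contraction.* The vector $p$ is feasible in step b, so $\|q^{t+1}-p\|_{\mathcal P}\le2\|\mu-p\|_{\mathcal P}$. Lemma 2 applied to $\mathcal P$ yields
$$\tfrac{19}{20}\|q^{t+1}-p\|_1\le2\xi+6\sigma+E/5\le\tfrac9{20}E.$$
This proves (6).

Initially $\|q^0-p\|_1\le2=E_0$. If $\xi+\sigma=0$, then (6) gives $\hat p=p$. Otherwise, let $t$ be the first index with $E_t<24(\xi+\sigma)$. By (6), $\|q^t-p\|_1\le E_t$, and all later steps move a total distance of at most $2E_t$. So $\|\hat p-p\|_1\le72(\xi+\sigma)$, and (5) completes the proof. $\square$

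**Uniform weights.** List problem $i$ exactly $\lceil mw_i\rceil$ times and give the decoder the median of its estimates. The new length $m'$ is at most $2m$. Suppose at most $\eta m'$ copies are faulty, and put $i$ in $F$ if more than a quarter of its copies are. Then $w(F)\le8\eta$.

For $i\notin F$, at least a quarter of the copies are both non-faulty and at least as far from $a_i(p)$ as the median. Hence $\sum_{i\notin F}w_i|r_i-a_i(p)|$ is at most $8/m'$ times the total error of the non-faulty copies. So (3) also holds with uniform weights.

## 4 The Maximum Likelihood Estimator

We now return to (1) and measure errors in Hellinger distance, which is more sensitive to small probabilities. In this section no set of faults is exempted. For nonnegative vectors, let
$$H^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2,\qquad H_{\mathcal P}^2(p,q)=\operatorname{avg}\sum_{v\in\mathcal P}\big(\sqrt{p(v)}-\sqrt{q(v)}\big)^2.$$
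The second definition also applies to functions on nodes, such as $\mu$. For vectors, $H_{\mathcal P}\le H$ by the triangle inequality. Let $h_i$ be the distance $H$ between $(a_i(p),1-a_i(p))$ and $(r_i,1-r_i)$.

**Algorithm 2**

1. Descend from every root, splitting a non-leaf node $v$ if and only if $\mu(v)\le1280\cdot2^{-d(v)}$. Let $\mathcal P$ be the resulting cut.
2. Return any solution $\hat p$ of
$$\min_{q\in\Delta}\ -\operatorname{avg}\sum_{v\in\mathcal P}\mu(v)\log q(v).\tag{8}$$

Problem (8) is convex. It is also an instance of (1), extended continuously to the boundary of $\Delta$. To see this, let $n_i$ be the sum of $\mu(v)$ over the split nodes carrying problem $i$, divided by the number of trees. The terms of (1) then telescope to (8).

**Theorem 2** *There is an absolute constant $C$ for which the following hold.*

*(a) Fix $p\in\Delta$. With probability at least $1-ke^{-D/3200}$ over the code, Algorithm 2 satisfies, for all $r$,*
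$$H^2(\hat p,p)\le C\Big(\sigma_s(p)+L\sum_iw_i(p)\,h_i^2\Big).\tag{9}$$

*(b) With probability at least $1-k(k+1)^{2s}e^{-D/3200}$, (9) holds for all $p$ and all $r$.*

So length $O(s\log k)$ suffices for (a), and length $O(s^2\log k)$ suffices for (b). Section 6.3 shows that the square in (b) is necessary when $s^2\le k$.

The proof uses two lemmas. The first combines a Hellinger chain inequality, in the spirit of [13], with the known robustness of maximum likelihood over convex models [3]. We prove the forms that we need.

**Lemma 3** *Let $\xi=H_{\mathcal P}(p,\mu)$. Then $\xi^2\le12800\,L\sum_iw_i(p)h_i^2$ and $H_{\mathcal P}(p,\hat p)\le2\xi$.*

*Proof.* Splitting a node $v$ with problem $i$ increases the squared Hellinger distance by exactly $\sqrt{p(v)\mu(v)}\,h_i^2$. Follow the splits of Algorithm 2, but stop early at any node where $p(v)$ and $\mu(v)$ are not positive and within a factor $4$ of each other. Each split performed costs at most
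$$2\min\{p(v),\mu(v)\}h_i^2\le2560\min\{p(v),2^{-d(v)}\}h_i^2.$$
Below an early stop $v$, the nodes of $\mathcal P$ contribute at most $p(v)+\mu(v)\le5(\sqrt{p(v)}-\sqrt{\mu(v)})^2$. Completing the splits thus multiplies the total by at most $5$, which proves the first claim.

Optimality of $\hat p$ in the direction of $p$ gives
$$\operatorname{avg}\sum_{v\in\mathcal P,\ \mu(v)>0}\mu(v)p(v)/\hat p(v)\le1.$$
Put $G(v)=\sqrt{\mu(v)p(v)}$. At nodes with $\mu>0$ we have $\hat p>0$ and
$$(\sqrt G-\sqrt{\hat p})^2\le G^2/\hat p-2G+\hat p.$$
At the other nodes the left side equals $\hat p$. Hence $H^2_{\mathcal P}(G,\hat p)\le2-2\operatorname{avg}\sum_vG(v)=\xi^2$. Since $G(v)$ lies between $p(v)$ and $\mu(v)$, we also have $H_{\mathcal P}(G,p)\le\xi$. $\square$

Again let $u$ keep the $s$ largest entries of $p$. Put $\bar u_j=\lceil su_j\rceil/s$, so $u\le\bar u$ and $\sum_j\bar u_j\le2$. Call class $j$ *clear* in a tree if
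$$\bar u(v\setminus\{j\})\le160\cdot2^{-d(v)}\quad\text{for every node }v\ni j.$$
This property does not depend on $r$.

**Lemma 4** *Suppose every class is clear in at least a fraction $39/40$ of the trees. Then, for all $r$ and all $q\in\Delta$,*
$$H^2(u,q)\le36H_{\mathcal P}^2(u,q)+6H_{\mathcal P}^2(u,\mu).$$

*Proof.* If $j$ is clear and $j\in v\in\mathcal P$, then
$$u(v\setminus\{j\})\le\mu(v)/8.\tag{10}$$
For a non-leaf $v$, this follows from the stopping rule. For a leaf, $\bar u(v\setminus\{j\})\le160\cdot2^{-L}<1/s$, so this mass is zero.

Put $y_j=(\sqrt{u_j}-\sqrt{q_j})^2$. Fix $v\in\mathcal P$, and let $\alpha=|\sqrt{u(v)}-\sqrt{q(v)}|$ and $\beta=|\sqrt{u(v)}-\sqrt{\mu(v)}|$.

If $u(v)\le\mu(v)/4$, then $\sqrt{u(v)}\le\beta$, and therefore
$$\sum_{j\in v}y_j\le u(v)+q(v)\le2\alpha^2+3\beta^2.$$

If $u(v)>\mu(v)/4$, then by (10) a clear class $j\in v$ has $u_j>u(v)/2$. So $v$ contains at most one clear class. Suppose it contains one, and set
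$$a=\sqrt{u_j},\quad b=\sqrt{q_j},\quad a'=\sqrt{u(v\setminus\{j\})}\le a,\quad b'=\sqrt{q(v\setminus\{j\})}.$$
Then
$$\frac{|a-b|}3\le\frac{|a-b|(a+b)}{a+b+2a'}\le\Big|\sqrt{a^2+a'^2}-\sqrt{b^2+a'^2}\Big|\le\alpha+|a'-b'|.$$
Moreover, $(a'-b')^2\le\sum_{l\in v\setminus\{j\}}y_l$.

In both cases,
$$\sum_{j\in v\text{ clear}}y_j\le18\alpha^2+3\beta^2+18\sum_{j\in v\text{ not clear}}y_j.$$
Summing over $v$ and averaging over the trees gives
$$\Big(\tfrac{39}{40}-\tfrac{18}{40}\Big)H^2(u,q)\le18H^2_{\mathcal P}(u,q)+3H^2_{\mathcal P}(u,\mu).\qquad\square$$

*Proof of Theorem 2.* Fix a class $j$ and a tree. Condition on the matchings and on the leaf of $j$, and let $v_d$ be its ancestor at depth $d$. The other classes have independent uniform leaves. Thus $2^d\bar u(v_d\setminus\{j\})$ is a nonnegative martingale with mean at most $2$. By the maximal inequality, $j$ fails to be clear with probability at most $1/80$.

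The fractions of trees in which this happens, one for each bundle, are $D$ independent variables in $[0,1]$. By Hoeffding's inequality and a union bound over $j$, the hypothesis of Lemma 4 fails with probability at most $ke^{-D/3200}$.

When the hypothesis holds, write $\sigma=\sigma_s(p)$ and note that $H_{\mathcal P}(p,u)\le H(p,u)=\sqrt\sigma$. Lemmas 3 and 4 give
$$H(p,\hat p)\le\sqrt\sigma+\sqrt{42}\,(\sqrt\sigma+2\xi),$$
which implies (9).

The hypothesis depends on $p$ only through $s\bar u$, a multiset of at most $2s$ classes. There are at most $(k+1)^{2s}$ such multisets, and a union bound proves (b). $\square$

## 5 Application to Multi-class Probability Estimates

Let $(X,Y)$ be a random instance and its label, with class probabilities $p(X)$. The leading classes may change arbitrarily with $X$. The log-loss regret of classifier $r_i(\cdot)$, counted on the examples with $Y\in I_i$, is
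$$\operatorname{reg}_i=E\big[\mathbf 1\{Y\in I_i\}\,\mathrm{KL}\big(a_i(p(X))\,\|\,r_i(X)\big)\big].$$
For a single tree with $k-1$ classifiers, the chain rule says that the multi-class regret equals $\sum_i\operatorname{reg}_i$. We obtain a comparable bound with $O(s\log k)$ classifiers. Let $\hat p(X)$ be a measurable output of Algorithm 2, and smooth it to $\tilde p_j=(1-k^{-3})\hat p_j+k^{-4}$.

**Theorem 3** *Fix any distribution of $(X,Y)$, and draw the code with $D=\lceil16000\ln k\rceil$. With probability at least $1-1/k$, all choices of binary classifiers satisfy*
$$E\,\mathrm{KL}\big(p(X)\,\|\,\tilde p(X)\big)\le C\Big(\sum_i\operatorname{reg}_i+\big(E\,\sigma_s(p(X))+k^{-3}\big)\ln k\Big),$$
*where $C$ is an absolute constant.*

*Proof.* For each instance, the hypothesis of Lemma 4 fails with probability at most $k^{-4}$. By Markov's inequality, with probability at least $1-1/k$ it fails on a set of instances of measure at most $k^{-3}$. On that set use $H^2\le2$. Elsewhere use (9), together with $Lw_i(p)\le p(I_i)/D$ and $h_i^2\le\mathrm{KL}(a_i\|r_i)$. This gives
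$$E\,H^2(p,\hat p)\le C\Big(E\sigma_s(p)+\frac1D\sum_i\operatorname{reg}_i\Big)+2k^{-3}.$$
By convexity, $H^2(p,\tilde p)\le H^2(p,\hat p)+2k^{-3}$. Finally, probability vectors with $\max_jp_j/q_j\le V$ satisfy $\mathrm{KL}(p\|q)\le(2+\ln V)H^2(p,q)$ [6]. Apply this with $V=k^4$. $\square$

## 6 Limits of Arbitrary Codes

### 6.1 Optimality of Theorem 1

The next result allows any teams, any weights and any decoder. Part (a) averages over set sizes, an idea also used for conditional sampling in [1]. Part (b) is the volume argument of [9], adapted to the simplex.

**Theorem 4** *Every $(s,C,K,\eta)$-correcting code satisfies the following.*

*(a) $K\ge\frac1{40}\,s^{\eta/16}\log_2s$.*

*(b) If $k\ge8$, then $m\ge c\,s\ln(ek/s)/\ln(2C+3)$ for an absolute constant $c>0$.*

*Proof.* (a) Take $s$-sparse $p$ and $q$. Set $r_i=a_i(q)$ where this is defined, and otherwise $r_i=a_i(p)$ where that is defined. By (2), the decoder returns $q$. Applying (2) to $p$, for any $F$ with $w(F)\le\eta$,
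$$\|p-q\|_1\le K\sum_{i\notin F:\ p(I_i)q(I_i)>0}w_i|a_i(p)-a_i(q)|.\tag{11}$$

Let $p$ and $q$ be the empirical distributions of two independent samples, each of $n\le s/2$ uniformly drawn classes. Then $E\|p-q\|_1\ge2(1-1/k)^n\ge1$.

Put $\rho_i=|I_i|/k$. The number $N$ of points of one sample in $I_i$ is $\mathrm{Bin}(n,\rho_i)$. Given $N\ge1$, the value $a_i$ differs from $|I_i^+|/|I_i|$ by at most $1/(2\sqrt N)$ in expectation. We also have $P(N\ge1)\le n\rho_i$ and $E[1/(N+1)]\le1/(n\rho_i)$. Taking expectations in (11) therefore gives
$$1\le K\sum_{i\notin F}w_i\min\Big\{n\rho_i,\sqrt{2/(n\rho_i)}\Big\}.\tag{12}$$

Let $J=\lfloor\log_2s\rfloor$ and $b=\lfloor\eta J/4\rfloor$. For $n=1,2,4,\dots,2^{J-1}$, define
$$F_n=\{i:2^{-b}<n\rho_i<2^b\}.$$
Each $i$ lies in at most $2b$ of these sets, so $w(F_n)\le\eta$ for at least $J/2$ values of $n$. For a fixed $i$, the minima in (12), summed over the $n$ with $i\notin F_n$, are bounded by two geometric series with total at most $7\cdot2^{-b/2}$.

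Summing (12) over the admissible $n$ gives $J/2\le7K2^{-b/2}$. The claim follows from $J\ge\frac12\log_2s$.

(b) Let $V$ be the space of vectors in $\mathbb R^k$ whose total sum and $2m$ team sums vanish. For nonzero $v\in V$, the normalized positive and negative parts of $v$ have the same team sums, so one $r$ is exact for both. By (2),
$$\|v\|_1\le C\big(\sigma_s(v^+)+\sigma_s(v^-)\big)\le C\|v-x\|_1$$
for every $s$-sparse $x$. Hence such an $x$ has norm at least $\|x\|_1/(C+1)$ in the quotient $\ell_1^k/V$, whose dimension is at most $2m+1$.

Let $n=\max\{1,\lfloor s/8\rfloor\}$. There exist at least $(k/(4n))^{n/2}$ subsets of $\{1,\dots,k\}$ of size $n$ whose pairwise intersections are smaller than $n/2$ [9]. Their uniform distributions lie in the unit ball of the quotient and are $1/(C+1)$-separated there. Comparing volumes,
$$(k/(4n))^{n/2}\le(2C+3)^{2m+1}.$$
Since $k/(4n)\ge2$ and $m\ge1$, the claim follows. $\square$

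### 6.2 The Encodings in [12] and Linear Measurements

Inequality (12) with $F=\emptyset$ shows that the standard encodings are far from optimal, whatever the decoder.

For "one-against-one," $\rho_i=2/k$, and $n=1$ gives $K\ge k/2$. The difficult case is a dominant class.

If $\rho_i\ge\rho$ for all $i$, then $n=\lfloor s/2\rfloor$ gives $K\ge\sqrt{\rho\lfloor s/2\rfloor/2}$. This covers "one-against-the rest" and "dense," where $\rho=1$. It also covers any "sparse" code whose problems each use at least a quarter of the classes; in [12] they use half on average. The difficult case is now a large number of competing classes. Both kinds of failure resemble those observed in [12].

Finally, suppose each $a_i(p)$ is replaced by a linear measurement $z_i^Tp$ with $z_i\in[0,1]^k$. For the same random $p$ and $q$, we have $E|z_i^T(p-q)|\le1/\sqrt n$. Thus $K\ge\sqrt{\lfloor s/2\rfloor}$ for every $m$.

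### 6.3 Uniform Hellinger Bounds

**Theorem 5** *Suppose a code and decoder satisfy $H^2(\hat p,p)\le K\sum_ih_i^2$ for some finite $K$, all $s$-sparse $p$ and all $r$. Then $2m\ge\min\{k,\ s(s+1)/2\}$.*

*Proof.* Let $T_j$ be the set of those of the $2m$ teams that contain $j$. Suppose $T_j\subset\bigcup_{l\in S}T_l$ for some $S$ with $j\notin S$ and $|S|=s-1$. Let $q$ be uniform on $S$, and let $p=(1-\lambda)q+\lambda e_j$ for small $\lambda>0$.

The same teams have zero mass under $p$ and $q$. So for $r=a(q)$, every $h_i^2$ is $O(\lambda^2)$. The decoder must return $q$, but $H^2(q,p)\ge\lambda$. Letting $\lambda\to0$ gives a contradiction.

Hence no $T_j$ is covered by $s-1$ others. Bassalygo's bound [8] states that if $k>d$ subsets of an $N$-element set are such that none is covered by $d$ others, then $N\ge\min\{k,(d+1)(d+2)/2\}$. Apply it with $N=2m$ and $d=s-1$. $\square$

To summarize, one code attains the optimal orders of length and noise amplification in the sense of (2), together with the largest order of fault tolerance compatible with them. Codes from the same construction make the Bradley-Terry likelihood convex and give it a regret bound. Our constants are very large, and we have run no experiments. As in any reduction, the accuracy of the binary classifiers is an input to the bounds and is not guaranteed by them.

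## References

[1] J. Acharya, C. Canonne, and G. Kamath. A chasm between identity and equivalence testing with conditional queries. *RANDOM*, 2015.

[2] E. Allwein, R. Schapire, and Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. *JMLR*, 1, 2000.

[3] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 46, 2018.

[4] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[5] A. Beygelzimer, J. Langford, Y. Lifshits, G. Sorkin, and A. Strehl. Conditional probability tree estimation analysis and algorithms. *UAI*, 2009.

[6] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4, 1998.

[7] T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 2, 1995.

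[8] A. D'yachkov and V. Rykov. Bounds on the length of disjunctive codes. *Problems of Information Transmission*, 18, 1982.

[9] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *Journal of Complexity*, 26, 2010.

[10] T. Hastie and R. Tibshirani. Classification by pairwise coupling. *Annals of Statistics*, 26, 1998.

[11] D. Hsu, S. Kakade, J. Langford, and T. Zhang. Multi-label prediction via compressed sensing. *NIPS*, 2009.

[12] T.-K. Huang, C.-J. Lin, and R. C. Weng. A generalized Bradley-Terry model: from group competition to individual skill. *NIPS*, 2004.

[13] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.

[14] J. Langford and A. Beygelzimer. Sensitive error correcting output codes. *COLT*, 2005.

[15] X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. *Constructive Approximation*, 37, 2013.

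[16] T. Medini, Q. Huang, Y. Wang, V. Mohan, and A. Shrivastava. Extreme classification in log memory using count-min sketch. *NeurIPS*, 2019.

[17] F. Morin and Y. Bengio. Hierarchical probabilistic neural network language model. *AISTATS*, 2005.

[18] X. Pitkow. Compressive neural representation of sparse, high-dimensional probabilities. arXiv:1206.1800, 2012.
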